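# Complexity of Rank Approximation for Discrete Energy Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete energy minimization admits no useful approximation ratio, even on planar graphs. A labeling can also be judged by its rank among all $k^n$ labelings sorted by energy, and $O(k^t)$ random samples reach rank $k^{n-t}$. Can the graph structure be used to do much better than sampling when the energy terms are arbitrary? We show that it can, and we determine by how much. On planar graphs, rank $k^{n-t}$ can be reached in randomized time $k^{O(\sqrt t)}$, up to a polynomial factor, and ranks can be estimated at the same cost. For fixed $k$, we give a deterministic $2^{O(t^\beta)}$ algorithm for every subgraph-closed class of treewidth $O(n^\beta)$ with $\beta<1$. These exponents are optimal under the Exponential Time Hypothesis. In particular, for every constant $c$, polynomial time suffices on planar graphs to find a labeling beaten by at most an $n^{-c\log n}$ fraction of all labelings. General graphs allow only an inverse polynomial fraction.

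**Keywords:** Energy minimization, rank approximation, domination analysis, planar graph, treewidth, ETH

## 1 Introduction

Given a graph $G=(V,E)$ with $n$ nodes and a set $L$ of $k$ labels, pairwise energy minimization is the problem

$$\min_{x\in L^V} f(x),\qquad f(x)=\sum_{u\in V}f_u(x_u)+\sum_{uv\in E}f_{uv}(x_u,x_v). \tag{1}$$

It is the usual form of MAP inference in Markov random fields. Li, Shekhovtsov and Huber [1] proved that it is exp-APX-complete, and that it remains so on planar graphs with three labels. For approximation ratios, therefore, planarity is of no help. They left open the complexity of *rank approximation*, where a labeling is judged by how many others have lower energy.

We ask a quantitative question: **how far up the sorted list of labelings can one get in a given time, and how does this depend on the graph?** Say that a labeling reaches *depth* $t$ if its rank is at most $k^{n-t}$. Depth $n$ is exact minimization, and sampling reaches depth $\Theta(\log n)$ in polynomial time. Our answer has three parts, summarized in Table 1.

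| Graph class | Time for depth $t$ | Depth reached in polynomial time |
|---|---|---|
| Bounded treewidth | polynomial | $n$ |
| **Planar, or excluding a minor** | $2^{O(\sqrt t)}$ | $c\log^2 n$ |
| **Three-dimensional grids** | $2^{O(t^{2/3})}$ | $c\log^{3/2} n$ |
| **Subgraph-closed, treewidth $O(n^\beta)$** | $2^{O(t^\beta)}$ | $c\log^{1/\beta} n$ |
| All graphs | $2^{O(t)}$ | $c\log n$ |

*Table 1. A complexity axis for rank approximation with fixed $k$. Boldface marks new algorithms, all deterministic. Polynomial factors are omitted, $0<\beta<1$, and $c$ is any constant.*

**General case** (Section 3). Sampling is optimal up to a constant factor in the exponent. This is a routine padding argument and serves as our baseline.

**Planar case** (Section 4). The exponent drops from $t$ to $\sqrt t$, for any number of labels and any weights, and no further. The same bound holds for estimating the rank of a given labeling.

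**Subclass problems** (Section 5). Our main technical result applies to every graph of bounded degeneracy. It deterministically reduces reaching depth $t$ to one exact minimization on the edges incident to $O(t)$ nodes. Together with a lower bound, this shows that the exponent of rank approximation is the growth exponent of treewidth.

### 1.1 Related Work

Kwisthout [2] proved that rank approximation is intractable for Bayesian networks. In combinatorial optimization the same measure is studied under the name *domination analysis*. Alon, Gutin and Krivelevich [3] deterministically match or beat a constant fraction of all solutions for Max-Cut and its extensions. Punnen, Sripratak and Karapetyan [4] obtain the fraction $1/4$ for bipartite Boolean quadratic programs. They also prove NP-hardness by the padding we use in Section 3.

On the counting side, De, Diakonikolas and Servedio [5] deterministically estimate the fraction of binary labelings below a threshold. In polynomial time their additive error is inverse polylogarithmic. Nagerl, Naceur and Berloff [6] compute upper bounds on the rank of a given labeling. For 2-SAT, Cardinal, Nummenpalo and Welzl [7] improve polynomially on sampling when solutions are plentiful.

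Baker's technique [8] gives approximation schemes for planar MAP objectives [9]. An error proportional to the total weight says little about rank, since one term may carry almost all of that weight. We know of no earlier polynomial-time guarantee for arbitrary planar energies that goes below an inverse polynomial fraction.

Several of our tools are borrowed. The planar algorithm is a form of cutset sampling [10], and using a square-root number of Baker layers is familiar from parameterized algorithms [11]. The rank estimator uses multiple importance sampling [12] and the rounding idea of approximate knapsack counting [13]. The separation of heavy and light variables in Section 5 is in the spirit of the critical index [14]. Our lower bound for graph classes follows the embedding approach of Marx [15].

## 2 Definitions and Notation

The terms in (1) are tables of integers of either sign, written in binary. The input size is $N$, and $k\ge2$. Randomized algorithms must succeed with probability at least $2/3$.

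**Definition 2.1 (Rank and depth).** The *rank* of $x$ is $1+|\{y:f(y)<f(x)\}|$. For an integer $1\le t\le n$, the labeling $x$ *reaches depth* $t$ if its rank is at most $k^{n-t}$.

Let $\theta_t$ be the energy in position $k^{n-t}$ of the sorted list. A labeling reaches depth $t$ exactly when its energy is at most $\theta_t$. At least a $k^{-t}$ fraction of labelings do so.

**Definition 2.2 (Degeneracy).** A graph is *$d$-degenerate* if every nonempty subgraph has a node of degree at most $d$.

For such a graph, an orientation with out-degrees at most $d$ and a proper $(d+1)$-coloring can be found greedily.

We write $\operatorname{tw}(G)$ for treewidth. Exact minimization takes time $k^{O(\operatorname{tw}(G))}\operatorname{poly}(N)$, including the construction of a tree decomposition [16, Ch. 7].

**Definition 2.3 (ETH).** We use the randomized Exponential Time Hypothesis: for some $c>0$, no randomized algorithm decides $n$-variable 3-SAT in time $O(2^{cn})$.

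We need three standard consequences [16, Ch. 14]. For some $c'>0$:

- Vertex Cover has no $O(2^{c'm})$ algorithm, where $m$ counts nodes and edges.
- Planar Vertex Cover has no $O(2^{c'\sqrt m})$ algorithm.
- Grid Tiling, a pairwise constraint problem on the $m\times m$ grid, has no $g(m)N^{o(m)}$ algorithm for any computable $g$.

## 3 Rank Approximation for the General Case

**Theorem 3.1.** Fix $k\ge2$. Depth $t$ can be reached in randomized time $k^t\operatorname{poly}(N)$. Under ETH it cannot be reached in time $2^{o(t)}\operatorname{poly}(N)$, and no polynomial-time algorithm reaches depth $\omega(\log n)$. For fixed $0<\varepsilon<1$, reaching depth $\lceil n^\varepsilon\rceil$ is NP-hard.

*Proof Sketch.* (Full proof in Appendix A.1.) The upper bound is sampling. For the lower bounds, pad a vertex cover energy with irrelevant nodes, so that every labeling of sufficient depth is optimal.

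## 4 Rank Approximation for the Planar Case

In the next two theorems, $k$ is part of the input.

**Theorem 4.1.** On planar graphs, depth $t$ can be reached in randomized time $k^{O(\sqrt t)}\operatorname{poly}(N)$. More generally, suppose we can sample from a product distribution under which $f\le\theta$ has probability at least $k^{-t}$. Then a labeling of energy at most $\theta$ can be found in this time, without knowing $\theta$.

*Proof Sketch.* (Full proof in Appendix A.2.)

1. Partition the nodes into $\ell\approx\sqrt t$ sets, so that deleting any one leaves treewidth $O(\ell)$.
2. The set of good labelings lies in the product of its $\ell$ projections. One projection therefore has probability at least $k^{-t/\ell}$.
3. Sample labels on that set only, and complete each sample optimally.

The same partition lets us evaluate a labeling produced by any other method. Write $a(\theta)=|\{y:f(y)\le\theta\}|$, so that $x$ has rank $1+a(f(x)-1)$.

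**Theorem 4.2.** Given a planar instance, $\theta$, $t$ and $0<\varepsilon<1$, one can estimate $a(\theta)$ within $\varepsilon\max\{a(\theta),k^{n-t}\}$ in randomized time $k^{O(\sqrt t)}\operatorname{poly}(N,1/\varepsilon)$.

*Proof Sketch.* (Full proof in Appendix A.2.) Replace the optimal completion by a nearly uniform completion of energy at most $\theta$. Importance sampling from the mixture of the $\ell$ resulting distributions needs only $O(\ell k^{t/\ell}/\varepsilon^2)$ samples.

**Corollary 4.3.** Fix $k\ge2$. On planar graphs, polynomial time suffices for depth $\min\{n,\lceil c\log^2n\rceil\}$, for every constant $c>0$. Under ETH, it does not suffice for depth $\omega(\log^2 n)$, and neither theorem above can be improved to $2^{o(\sqrt t)}$. If $k$ is part of the input, neither can be improved to $k^{o(\sqrt t)}$, even on square grids.

## 5 Rank Complexity of Subclass Problems

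The planar algorithm uses randomness and a special partition of the whole graph. For fixed $k$, we now dispense with both.

### 5.1 Sparse Graphs (Deterministic Reduction)

For $S\subseteq V$, let $G_S$ be the graph on $V$ that keeps only the edges with an end in $S$.

**Theorem 5.1.** Fix $k\ge2$ and $d\ge1$. Given an instance on a $d$-degenerate graph $G$ and a depth $t$, one can compute in deterministic polynomial time

- a set $S$ of $O(t)$ nodes, and
- an energy on $G_S$ with at most $2k$ labels per node,

such that any minimizer of this energy yields, in deterministic polynomial time, a labeling of the original instance that reaches depth $t$.

*Proof Sketch.* (Full proof in Appendix A.3.)

1. A greedy packing of edge weights gives a scale $D$ and a set $S$. All weighted degrees in $G-S$ are at most $D$.
2. The packing at scale $D/2$ shows that less than a $k^{-t}$ fraction of labelings come within a large multiple of $tD$ of the optimum.
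3. Let $W$ be the total edge weight of $G-S$. If $W$ is at most a suitable multiple of $tD$, Step 2 allows us to ignore these edges.
4. Otherwise, we can gain a constant fraction of $W$ from these edges, while a random labeling almost never does. We construct a surrogate objective on $G_S$ that a random labeling rarely exceeds by this margin, and that we can always exceed by it.

The difficulty in Step 4 is that the labels on $S$ determine which other nodes have strong preferences. The surrogate gives each node outside $S$ two options. It may take its preferred label and pay a fee covering its ignored edges. Alternatively, it may stay free and collect a fixed fraction of its preference. This choice doubles the label set.

### 5.2 Classes with Small Separators (Optimal Exponent)

**Corollary 5.2.** Fix $k$ and $0<\beta<1$. Let $\mathcal C$ be a subgraph-closed class whose $n$-node members have treewidth $O(n^\beta)$. On $\mathcal C$, depth $t$ can be reached in deterministic time $2^{O(t^\beta)}\operatorname{poly}(N)$.

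*Proof Sketch.* (Full proof in Appendix A.4.) Although $G_S$ may be large, its treewidth is $O(|S|^\beta)$.

The corollary covers planar graphs and all classes excluding a minor, with $\beta=1/2$ [23]. It also covers subgraphs of $r$-dimensional grids, with $\beta=1-1/r$ [24].

**Theorem 5.3.** Fix $k\ge4$ and $0<\beta\le1$. Suppose that for every $n$ one can construct, in time $\operatorname{poly}(n)$, a member of a class $\mathcal C$ with at most $n$ nodes and treewidth $\Omega(n^\beta)$. Under ETH there is a constant $c$ such that depth $t$ cannot be reached on $\mathcal C$ in time $2^{O(t^\beta/\log^c t)}\operatorname{poly}(N)$.

*Proof Sketch.* (Full proof in Appendix A.4.) Known embedding theorems place a vertex cover instance in the given graph so that each node carries at most two bits. Four labels store these bits.

## 6 Discussion

**Rank and ratio order problems differently.** The vertex cover energies in Theorem 3.1 are 2-approximable, yet polynomial time reaches only logarithmic depth on them. Planar 3-label energies are exp-APX-complete [1], yet allow depth $\log^2 n$.

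**The benchmark need not be uniform.** Uniformly random labelings are poor solutions to most vision problems. Theorem 4.1 also accepts a mean-field approximation or independent per-pixel predictions. If such a distribution gives the optimum probability $k^{-t}$, exact planar inference takes time $k^{O(\sqrt t)}\operatorname{poly}(N)$.

**Some gaps remain.** The constant in Theorem 5.1 is a large polynomial in $k$ and $d$. Our upper bound for dense graphs is randomized. Theorem 5.3 loses a polylogarithmic factor in the exponent and needs four labels. The general and planar lower bounds have neither limitation.

## 7 Conclusion

Under ETH, reaching rank $k^{n-t}$ costs essentially as much as exact minimization on $t$ nodes from the same graph class. This holds for general graphs, for planar graphs, and for classes with any polynomial growth rate of treewidth, under the hypotheses above. It would be interesting to extend Theorem 5.1 to higher-order terms, and Theorem 4.2 to all classes with small separators.

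## Appendix A. Formal Proofs

### A.1 General Case

**Proof of Theorem 3.1.** The best of $2k^t$ uniform samples fails to reach depth $t$ with probability at most $e^{-2}$.

For a graph $\Gamma$ on $m$ nodes, take $L=\{0,\dots,k-1\}$ and

$$f_\Gamma(x)=1+\sum_{u}[x_u\ne0]+2\sum_{uv\in E(\Gamma)}[x_u=x_v=0]. \tag{2}$$

Covering an uncovered edge lowers this energy. Its minimum is therefore one plus the vertex cover number. Taking $t=m$ rules out time $2^{o(t)}\operatorname{poly}(N)$.

Now add isolated nodes with zero terms until there are $n$ nodes. At least $k^{n-m}$ labelings are optimal, so any labeling reaching depth $m$ is optimal. The choice $n=m^{\lceil1/\varepsilon\rceil}$ proves NP-hardness.

Finally, suppose a polynomial-time algorithm reaches depth $t(n)=\omega(\log n)$. For any fixed $\delta>0$, take $n=\lceil2^{\delta m}\rceil$. Then $t(n)\ge m$ for large $m$, so Vertex Cover is solved in time $2^{O(\delta m)}$. For small $\delta$ this contradicts ETH. ∎

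### A.2 Planar Case

Put $\ell=\lceil\sqrt t\rceil+1$. We use Baker's decomposition [8], [16, Ch. 7]. In polynomial time, the nodes of a planar graph can be partitioned into possibly empty sets $V_1,\dots,V_\ell$, with a tree decomposition of width $O(\ell)$ for each $G-V_i$. Fixing the labels on $V_i$ leaves a pairwise energy on $G-V_i$.

**Proof of Theorem 4.1.** Let $q$ be the product distribution and $q_i$ its marginal on $V_i$. For each $i$, draw $2k^\ell$ samples from $q_i$ and complete each optimally. Return the best labeling found. This takes time $k^{O(\ell)}\operatorname{poly}(N)$.

Let $A=\{x:f(x)\le\theta\}$, and let $A_i$ be its projection to $V_i$. Since $A\subseteq A_1\times\dots\times A_\ell$,

$$k^{-t}\le q(A)\le\prod_i q_i(A_i).$$

Hence $q_i(A_i)\ge k^{-t/\ell}\ge k^{-\ell}$ for some $i$. With probability at least $1-e^{-2}$, one of the samples for this $i$ lies in $A_i$. Its optimal completion lies in $A$. To reach depth $t$, take $q$ uniform and $\theta=\theta_t$. ∎

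**Lemma A.1.** Given a tree decomposition of width $b$ and $0<\zeta<1$, a number in $[a(\theta)/(1+\zeta),\,a(\theta)]$ can be computed deterministically in time $k^{O(b)}\operatorname{poly}(N,1/\zeta)$.

*Proof.* Run variable elimination with table entries that are multisets of energies, stored as values with multiplicities. Tables are combined by sumsets with multiplicity, and a node is eliminated by a union over its labels. There are $r=O(n+|E|)$ table operations, and each table is used once.

For a multiset $M$, let $c_M(z)$ count its elements that are at most $z$. After each operation, round every $c_M$ down pointwise to the set $\{0\}\cup\{\lceil(1+\xi)^j\rceil:j\ge0\}$. This loses a factor of at most $1+\xi$. Since $|M|\le k^n$, the rounded function describes a multiset with $O(n\log k/\xi)$ distinct values.

Under a union, these counting functions add, so the error factor is at most the largest input error. For a sumset, the counting function is

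$$\sum_{y\in M}c_{M'}(z-y)=\sum_{y\in M'}c_M(z-y).$$

Replacing one argument at a time shows that error factors at worst multiply. The final factor is thus at most $(1+\xi)^r$. Take $\xi=\zeta/(2r)$. ∎

**Proof of Theorem 4.2.** Let $A=\{y:f(y)\le\theta\}$. Let $A^i(y)$ be the set of members of $A$ that agree with $y$ on $V_i$.

Sampler $i$ labels $V_i$ uniformly. It reports failure if there is no completion in $A$, which Lemma A.1 detects exactly. Otherwise it labels the remaining nodes in a fixed order. Each label is chosen with probability proportional to its approximate number of completions in $A$, computed with $\zeta=1/(2n)$.

The probability $Q_i(y)$ of any output $y\in A$ can be computed exactly by retracing these steps. Since $(1+\zeta)^n<2$,

$$Q_i(y)\ge\frac1{2k^{|V_i|}|A^i(y)|}.$$

Run a uniformly chosen sampler, and put $Q=\frac1\ell\sum_iQ_i$. Set $Z=1/Q(y)$ on output $y$, and $Z=0$ on failure. Then $\mathbb EZ=|A|$. If $A$ is empty, $Z$ is always zero, so assume it is not.

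Define $\rho_i(y)=k^{|V_i|}|A^i(y)|/|A|$ for all $y\in L^V$. For uniform $y$, these variables are independent and have mean one. Therefore $\sum_{y\in A}\prod_i\rho_i(y)\le k^n$. Bounding the minimum by the geometric mean and applying Jensen's inequality gives

$$\mathbb EZ^2=\sum_{y\in A}\frac1{Q(y)}\le2\ell|A|\sum_{y\in A}\min_i\rho_i(y)\le2\ell|A|^2\Big(\frac{k^n}{|A|}\Big)^{1/\ell}.$$

The last expression increases with $|A|$. With $M=\max\{|A|,k^{n-t}\}$, it is at most $2\ell k^{t/\ell}M^2$. By Chebyshev's inequality, the mean of $\lceil6\ell k^\ell/\varepsilon^2\rceil$ independent copies of $Z$ is within $\varepsilon M$ of $|A|$ with probability at least $2/3$. ∎

**Proof of Corollary 4.3.** The upper bound follows from Theorem 4.1. With $t=n$, that theorem minimizes exactly. With $t=n$ and $\varepsilon=1/3$, Theorem 4.2 decides whether $\min f\le\theta$. The running-time lower bounds follow by applying this to (2) with $\Gamma$ planar, and to the energy that counts violated Grid Tiling constraints. To exclude depth $\omega(\log^2n)$, repeat the padding in A.1 with $\Gamma$ planar and $n=\lceil2^{\delta\sqrt m}\rceil$. ∎

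### A.3 Sparse Graphs

We maximize $F=-f$. Call a function on $L$ *centered* if its values sum to zero. Move the row and column means of each pairwise term into the unary terms, and drop additive constants. We may then assume that every $F_u$, and every row and column of every $F_{uv}$, is centered. Scaling by $k^2$ keeps all entries integral. These operations preserve ranks.

Put $w_{uv}=\max_{a,b}|F_{uv}(a,b)|$ and delete the edges of weight zero. Fix an orientation with out-degrees at most $d$. Let $X$ be a uniformly random labeling, and set

$$\tau=kt,\quad \eta=\frac1{2(d+1)},\quad\gamma=\frac1{4k^2d(d+1)},\quad K=\frac{8k}{\gamma^2},\quad K'=176d^2k^2K.$$

Since $2e^{-\tau}<k^{-t}$, it suffices to find $x$ with

$$\Pr[F(X)>F(x)]\le2e^{-\tau}. \tag{3}$$

**Lemma A.2.** Let $g$ be centered and let $uv$ be an edge. For some label $b$, the centered function $\phi_b(a)=g(a)+F_{uv}(b,a)$ satisfies

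$$\max\phi_b-\min\phi_b\ge w_{uv}/2\qquad\text{and}\qquad\max\phi_b\ge w_{uv}/(2k).$$

*Proof.* Choose $a,b_0$ with $|F_{uv}(b_0,a)|=w_{uv}$. By centering, some $F_{uv}(b_1,a)$ has the opposite sign. Thus $|\phi_{b_0}(a)-\phi_{b_1}(a)|\ge w_{uv}$, and $|\phi_b(a)|\ge w_{uv}/2$ for some $b\in\{b_0,b_1\}$. Both claims follow because $\phi_b$ sums to zero. ∎

A *$D$-packing* is a vector $(y_e)_{e\in E}$ with $0\le y_e\le w_e$ whose *load* $\sum_{e\ni v}y_e$ is at most $D$ at every node $v$.

**Lemma A.3 (Few labelings are nearly optimal).** Suppose a $D$-packing has total $Y$, and put $\mu=Y/(11d^2k^2)$. Then

$$\Pr[F(X)>\max F-\mu/4]\le e^{-\mu/(8D)}.$$

*Proof.* Mark each node independently with probability $1/(2d)$. Keep an arc $v\to p$ if both ends are marked, $p$ is the only marked out-neighbor of $v$, and $p$ has no marked out-neighbor. Each arc is kept with probability at least

$$(2d)^{-2}\big(1-\tfrac1{2d}\big)^{2d-1}\ge\frac1{11d^2}.$$

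Fix an outcome in which the kept arcs have total $y$-value at least $Y/(11d^2)$. Let $P$ be the set of their ends.

No node is both a head and a tail of kept arcs. Any arc inside $P$ starts at a node with a marked out-neighbor. That node must be the tail of a kept arc, so the arc is its kept arc. Hence $G[P]$ is a disjoint union of stars, with the tails as leaves.

For a leaf $v$, let $r_v(X)\ge0$ be the largest increase in $F$ obtainable by relabeling $v$. The leaves are pairwise nonadjacent, so

$$\max F-F(X)\ge\sum_v r_v(X).$$

Condition on the labels outside $P$. For a kept arc $v\to p$, the value $r_v$ now depends only on $X_v$ and $X_p$. By Lemma A.2, $r_v\ge y_{vp}/2$ with probability at least $k^{-2}$. For each center $p$, define the following sum over its leaves:

$$Z_p=\sum_{v}y_{vp}\,[r_v\ge y_{vp}/2].$$

These variables are independent, lie in $[0,D]$, and have total mean at least $\mu$. By the Chernoff bound, $\sum_pZ_p\ge\mu/2$ except with probability at most $e^{-\mu/(8D)}$. In that event $\sum_vr_v\ge\mu/4$. ∎

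**Proof of Theorem 5.1.**

*Step 1: Choosing $S$.* For a given $D$, scan the edges and give each the largest value that keeps $y$ a $D$-packing. Let $Y(D)$ be the total, and let $S(D)$ be the set of nodes with load exactly $D$. Then $|S(D)|\le2Y(D)/D$. Every edge with no end in $S(D)$ has $y_e=w_e$.

Let $D$ be the smallest of $1,2,4,\dots$ with $Y(D)<K'\tau D$. Every $D>\sum_ew_e$ satisfies this inequality, so the search takes polynomial time. Put $S=S(D)$ and $R=V\setminus S$. Then $|S|<2K'\tau=O(t)$, and all weighted degrees in $G[R]$ are at most $D$.

Suppose $D=1$. An edge with no end in $S$ would have $y_e=w_e\ge1$, which would put both its ends in $S$. So every edge meets $S$, and we use the original energy.

Otherwise $Y(D/2)\ge K'\tau D/2$. Lemma A.3 applies to this $(D/2)$-packing with $\mu\ge8K\tau D$, and gives

$$\Pr[F(X)>\max F-2K\tau D]\le e^{-\tau}. \tag{4}$$

Let $H$ be the sum of the pairwise terms inside $R$, and let $W$ be their total weight.

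*Step 2: The case $W\le K\tau D$.* The function $F-H$ is pairwise on $G_S$. Since $|H|\le W$, any maximizer $x$ of it has $F(x)\ge\max F-2W$. Now (4) implies (3).

For the rest of the proof, assume $W>K\tau D$.

*Step 3: The surrogate.* For $s\in L^S$ and $z\in L^R$, write

$$F(s,z)=F_S(s)+\sum_{v\in R}g_v^s(z_v)+H(z),\qquad g^s_v(a)=F_v(a)+\sum_{u\in S:\,uv\in E}F_{uv}(s_u,a).$$

Here $F_S$ collects the terms inside $S$. Each $g_v^s$ is centered, so $m_v(s)=\max_ag_v^s(a)$ is nonnegative. Define

$$\psi(m)=\max\{\eta m,\ m-2D\},\qquad\Phi(s)=F_S(s)+\sum_{v\in R}\psi(m_v(s)).$$

Give each $v\in R$ the label set $L\times\{0,1\}$. Let label $(a,0)$ collect $\eta g_v^s(a)$, and let $(a,1)$ collect $g_v^s(a)-2D$. Together with $F_S$, this defines a pairwise objective on $G_S$, whose maximum over the labels of $R$ is $\Phi(s)$. Its negative, scaled by $1/\eta$ to make it integral, is the energy we output. Any minimizer gives a maximizer $s^*$ of $\Phi$.

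*Step 4: A random labeling rarely exceeds the surrogate by $\gamma W$.* Put $\lambda=2\eta/(k^3D)$ and $\kappa=8\eta/k^2\le1$. We claim that for any centered $g$ with maximum $m$, and a uniform label $a$,

$$\mathbb E e^{\lambda g(a)}\le e^{\lambda\psi(m)}. \tag{5}$$

The values of $g$ lie in $[-(k-1)m,\,m]$. If $\lambda m\le\kappa$, Hoeffding's lemma bounds the left side by $e^{\lambda^2k^2m^2/8}\le e^{\lambda\eta m}$. If $\lambda m>\kappa$, we use that some value of $g$ is nonpositive and that $1-e^{-\kappa}\ge\kappa/2$:

$$\mathbb Ee^{\lambda g(a)}\le e^{\lambda m}\Big(1-\frac{1-e^{-\lambda m}}k\Big)\le e^{\lambda m-\kappa/(2k)}=e^{\lambda(m-2D)}.$$

This proves (5). Conditioning on $X_S$, multiplying (5) over $v\in R$ and applying Markov's inequality yields

$$\Pr\big[F(X)-H(X_R)>\Phi(X_S)+\tau/\lambda\big]\le e^{-\tau}.$$

Next reveal the labels of $R$ one at a time. At each node, add its pairwise terms to earlier nodes of $R$. By centering, this is a martingale ending at $H(X_R)$. Its increments are bounded in absolute value by numbers $c_v\le D$ with $\sum_vc_v=W$. Since $\sum_v c_v^2\le DW$, Azuma's inequality gives

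$$\Pr\big[H(X_R)>\sqrt{2\tau DW}\big]\le e^{-\tau}.$$

From $\tau D<\gamma^2W/(8k)$ we get

$$\tau/\lambda=k^3(d+1)\tau D\le\gamma W/2,\qquad\sqrt{2\tau DW}\le\gamma W/2.$$

As $\Phi(X_S)\le\Phi(s^*)$, it follows that

$$\Pr[F(X)>\Phi(s^*)+\gamma W]\le2e^{-\tau}. \tag{6}$$

*Step 5: We can always exceed the surrogate by $\gamma W$.* Fix $s=s^*$ and omit it from $g_v$ and $m_v$. Let

$$T=\{v\in R:\psi(m_v)=m_v-2D\},\qquad U=R\setminus T.$$

Give each $v\in T$ a label maximizing $g_v$. The edges of $G[R]$ that meet $T$ have total weight $W_T\le D|T|$. Put

$$J(z_U)=\sum_{v\in U}g_v(z_v)+\sum_{uv\in E(G[U])}F_{uv}(z_u,z_v).$$

We will find $z_U$ with

$$J(z_U)\ge\eta\sum_{v\in U}m_v+\gamma(W-W_T). \tag{7}$$

Color $G[U]$ properly with $d+1$ colors, and choose a color class $I$ uniformly. Give $U\setminus I$ pairwise independent uniform labels. Then give each node of $I$ its best label for $J$.

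Condition on $I$. The terms of $J$ that avoid $I$ have mean zero. The other terms sum to $\sum_{v\in I}M_v$, where

$$M_v=\max_a\Big(g_v(a)+\sum_{u\in U:\,uv\in E}F_{uv}(z_u,a)\Big).$$

Jensen's inequality gives $\mathbb EM_v\ge m_v$. For a neighbor $u\in U$ of $v$, pairwise independence and conditional Jensen give

$$\mathbb E[M_v\mid z_u=b]\ge\max_a\big(g_v(a)+F_{uv}(b,a)\big)\ge0.$$

By Lemma A.2, therefore, $\mathbb EM_v\ge\omega_v/(2k^2)$. Here $\omega_v$ is the largest weight of an edge at $v$ in $G[U]$, or zero if there is none.

Charging each edge to its tail shows that $\sum_v\omega_v\ge(W-W_T)/d$. Averaging the two bounds on $\mathbb EM_v$, and then averaging over $I$, gives

$$\mathbb EJ\ge\frac1{d+1}\sum_{v\in U}\Big(\frac{m_v}2+\frac{\omega_v}{4k^2}\Big)\ge\eta\sum_{v\in U}m_v+\gamma(W-W_T).$$

To remove the randomness, identify $L$ with $\mathbb Z_k$. Give the nodes distinct binary strings $b(v)$ of length $\lceil\log_2n\rceil$, and set $z_v=r_0+\sum_jb_j(v)r_j$ for independent uniform $r_j\in\mathbb Z_k$. These labels are uniform and pairwise independent. Indeed, the difference of any two has a coefficient $\pm1$ and does not involve $r_0$. For fixed $k$ there are polynomially many seeds. Trying all seeds and all classes $I$ achieves (7).

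The edges of $G[R]$ that meet $T$ contribute at least $-W_T$. Since $(1+\gamma)W_T\le2D|T|$, the resulting labeling $x$ satisfies

$$F(x)\ge F_S(s^*)+\sum_{v\in T}m_v+\eta\sum_{v\in U}m_v+\gamma W-(1+\gamma)W_T\ge\Phi(s^*)+\gamma W.$$

Together with (6), this proves (3). ∎

### A.4 Classes with Small Separators

**Proof of Corollary 5.2.** Graphs in $\mathcal C$ have balanced separators of size $O(n^\beta)$. By [17], a subgraph-closed class with this property has bounded expansion. We need one consequence: there is a constant $d$ such that every member of $\mathcal C$, and every graph whose 1-subdivision belongs to $\mathcal C$, is $d$-degenerate.

By Theorem 5.1, it remains to show that $\operatorname{tw}(G_S)=O(|S|^\beta)$. We use the neighborhood counting argument of [18].

Start with an edgeless graph $\Gamma$ on $S$, and scan the nodes $v\notin S$. If $v$ has two neighbors in $S$ that are not yet adjacent in $\Gamma$, join one such pair and call $v$ *used*. The 1-subdivision of $\Gamma$ is a subgraph of $G$. Hence $\Gamma$ is $d$-degenerate, and at most $d|S|$ nodes are used.

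The neighborhood in $G_S$ of any unused node outside $S$ is a clique of $\Gamma$. There are at most $2^d|S|$ nonempty cliques, each of size at most $d+1$. Keep $S$, the used nodes, and one unused representative of each nonempty neighborhood. This subgraph of $G_S$ has $O(|S|)$ nodes, so it has a tree decomposition of width $O(|S|^\beta)$.

To every bag, add the neighbors of each representative in it. The result is still a tree decomposition, because a representative already shares a bag with each of its neighbors. Bag sizes grow by a factor of at most $d+2$. The neighborhood of each omitted node now lies in some bag. Attach to that bag a new one, consisting of the node and its neighborhood. This gives a decomposition of $G_S$ of width $O(|S|^\beta)$. ∎

**Proof of Theorem 5.3.** An *$\alpha$-expander* is a graph in which every set $A$ of at most half the nodes has at least $\alpha|A|$ outgoing edges. We use two known results.

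1. Let $G$ have treewidth at least $b$. In randomized polynomial time one can find an $\Omega(1)$-expander $\mathcal X$, possibly with parallel edges, with $h\ge b/\operatorname{polylog}b$ nodes and maximum degree $O(\log^2h)$. One also finds pairwise disjoint paths $P_a$ in $G$ for its nodes, and pairwise disjoint paths $Q_e$ for its edges. For $e=aa'$, the path $Q_e$ has one end on $P_a$ and the other on $P_{a'}$. This is the path-of-sets theorem [19] combined with the cut-matching game [20]; see [21, Section 3].

2. There is a constant $c_1$ such that every $h$-node $\alpha$-expander of maximum degree $\Delta$ contains as a minor every graph with at most $\frac{h}{c_1\log h}(\alpha/\Delta)^{c_1}$ nodes and edges. A minor model can be found in randomized time $\operatorname{poly}(h)\,(\Delta/\alpha)^{O(\log(\Delta/\alpha))}$ [22].

Merging parallel edges of $\mathcal X$ costs only a polylogarithmic factor in expansion. Hence there is a constant $c_0$ with the following property for large $m$. If $\operatorname{tw}(G)\ge m\log^{c_0}m$, then any graph $\Gamma$ with $m$ nodes and edges can be found as a minor of $\mathcal X$ in randomized polynomial time. Given $\Gamma$, construct such a $G\in\mathcal C$ with $n=O\big((m\log^{c_0}m)^{1/\beta}\big)$ nodes.

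For each node $i$ of $\Gamma$, let $B_i\subseteq V(G)$ be the union of:

- the paths $P_a$ for the nodes of its branch set;
- the paths $Q_e$ for a spanning tree of that branch set;
- the path $Q_e$ representing each edge $ij$ of $\Gamma$ with $i<j$.

Each $B_i$ is connected, and $B_i$ meets $B_j$ whenever $ij$ is an edge. Each path is assigned to at most one set, so every node of $G$ lies in at most two sets.

Let the label of a node encode one bit for each $B_i$ containing it. Four labels suffice, and surplus labels duplicate existing ones. For each $i$ and each edge of $G[B_i]$, charge $2m+2$ if the two bits for $i$ differ. Place the unary term of $i$ in (2) at one node of $B_i$. Place the pairwise term of $ij$, as a unary term, at one node of $B_i\cap B_j$.

All terms are nonnegative, and (2) never exceeds $2m+1$. So every minimizer has a constant bit on each $B_i$, and these bits minimize (2). Reaching depth $t=n$ therefore solves Vertex Cover on $\Gamma$. For $c>c_0$, the running time in the theorem would be $2^{o(m)}$, contradicting ETH. ∎
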